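# Smoothness and the limits of geometric ergodicity for the position-dependent Random Walk Metropolis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a Metropolis–Hastings chain with proposal $\mathcal N(x,hG(x)^{-1})$ can be made geometrically ergodic by some choice of $G$. The targets are positive densities $\pi$ on $\mathbb R^d$, $d\ge2$, such that for some $p>d$ the function $|x|^p\pi(x)$ is non-increasing along rays outside a ball. If $\pi$ has bounded derivatives of order $d-1$, we show that the derivative-free choice $G(x)^{-1}=xx^T+\pi(x)^{2/(d-1)}I$ succeeds for every $h$. Neither exponential tails nor a curvature condition is needed. In the other direction, for every $d\ge2$ we construct an infinitely differentiable target in this class for which every measurable $G$ fails. For $d=2,3$, and for $d\ge4$ subject to a form of the Kakeya conjecture, this target can be taken globally Hölder of every order below $d-1$. In those cases the order $d-1$ cannot be lowered. A mixture of two position-dependent kernels, by contrast, needs only continuity.

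## 1 Introduction

Markov chain Monte Carlo methods approximate integrals against a distribution $\pi(\cdot)$ by averaging along a Markov chain. When the chain is reversible and converges at a *geometric* rate, these averages obey a Central Limit Theorem for every square-integrable function [16]. It is therefore natural to ask for which targets a given family of algorithms can achieve such a rate.

The *Random Walk Metropolis* (RWM) faces two well-known obstacles. The first is weight in the tails, since $\pi(\cdot)$ must have an exponential moment [6, 13]. The second is the shape of the contours. The standard sufficient conditions [5, 14] combine fast decay along rays with a *curvature condition*, such as
$$\limsup_{|x|\to\infty}\ \frac{x}{|x|}\cdot\frac{\nabla\pi(x)}{|\nabla\pi(x)|}<0. \tag{1}$$
Radial decay alone is not enough. The RWM fails on the density proportional to $\exp(-x_1^2-x_2^2-x_1^2x_2^2)$, whose tails lie along narrowing ridges [14].

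Livingstone [10] showed that each obstacle can sometimes be overcome by letting the proposal covariance vary with the state, giving the *Position-dependent Random Walk Metropolis* (PDRWM). He treated stretched-exponential tails on the line, and one planar 'staircase' density with a covariance fitted to its single ridge. He suggested that more general ridges might be handled using Hessian information or a surrogate for it.

Here we study how far these results extend when the polynomial tail condition of [10] is imposed along every ray of $\mathbb R^d$. We find that a single formula for the covariance removes both obstacles, provided that $\pi$ is positive and has bounded derivatives of order $d-1$. The formula uses only $x$ and $\pi(x)$. We then prove a lower bound that covers all measurable covariance functions: there are smooth targets with Gaussian radial decay for which none is geometrically ergodic. In dimensions two and three these targets can be chosen to miss the smoothness requirement by an arbitrarily small Hölder exponent. The same holds in any dimension in which a standard Kakeya estimate is true.

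Section 2 collects the Markov chain background, and Section 3 describes the algorithm and two conditions that it must always satisfy. Section 4 settles a one-dimensional case left open in [10]. The main results are Propositions 3 and 4 in Section 5, and all proofs are in the appendices. We write $\pi(\cdot)$ for a measure and $\pi(x)$ for its density. The closed ball of radius $R$ about the origin is $B_R$, and $|\cdot|$ denotes the Euclidean norm or Lebesgue measure.

Several other works are closely related. Johnson & Geyer [7] lighten tails by an isotropic change of variables, but retain a curvature condition. Kamatani [8] proves that the mixed preconditioned Crank–Nicolson algorithm is geometrically ergodic for regularly varying targets that are asymptotically spherical, and for rapidly varying targets under (1). Roy & Zhang [19] treat general position-dependent Gaussian proposals whose covariance lies between two fixed positive-definite matrices. We are not aware of an earlier result for the PDRWM that drops both the curvature and the light-tail requirements for a general class of targets, or that identifies the smoothness needed to do so.

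## 2 Markov chains & spectral gaps

All target densities below are positive and continuous on $\mathbb R^d$. A kernel $P$ with invariant distribution $\pi(\cdot)$ is *geometrically ergodic* if
$$\|P^n(x,\cdot)-\pi(\cdot)\|_{TV}\le M(x)\rho_0^n$$
for some $\rho_0<1$ and some function $M$ that is finite $\pi$-almost everywhere. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$, and $\rho$ for the operator norm of $P$ on functions of mean zero.

**Theorem 1** (Roberts & Rosenthal [16], Roberts & Tweedie [15]). *A $\pi$-irreducible, aperiodic, $\pi$-reversible kernel on $\mathbb R^d$ is geometrically ergodic if and only if $\rho<1$.*

The Metropolis–Hastings kernel with proposal $Q(x,dy)=q(y|x)dy$ is
$$P(x,dy)=\frac{j(x,y)}{\pi(x)}\,dy+r(x)\delta_x(dy),\qquad j(x,y)=\pi(x)q(y|x)\wedge\pi(y)q(x|y), \tag{2}$$
where $r(x)$ is the rejection probability. For our proposals $j>0$ everywhere, so Theorem 1 applies. An average of such kernels has the same form, with $j$ replaced by the corresponding average.

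### 2.1 Establishing a spectral gap

In place of a drift condition we use the following criterion, which is a version of the usual argument for Hardy's inequality. It asks for a way of moving mass out of the tails, along transitions that the chain can make, without overloading any destination.

**Lemma 1.** *Let $P$ be a kernel of the form (2), or an average of such kernels, and let $B$ be a ball with $\inf_{B\times B}j>0$. Suppose that there are probability densities $k(x,\cdot)$, $x\notin B$, jointly measurable in their arguments, and a constant $C<\infty$ such that for all $x\notin B$ and all $y$,*
$$\pi(x)k(x,y)\le Cj(x,y),\qquad \int_{B^c}\pi(x)k(x,y)\,dx\le\tfrac14\pi(y). \tag{3}$$
*Then $\rho<1$.*

## 3 Position-dependent proposals

The PDRWM takes $Q(x,\cdot)=\mathcal N(x,\Sigma(x))$ with $\Sigma(x)=hG(x)^{-1}$. We allow $G$ to be any measurable map into the positive-definite matrices. Choices in the literature include the following.

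1. *Scalar covariances*, such as $G(x)=\pi(x)I$ [18] and $G(x)=(1+|x|)^{-\gamma}I$ [17].
2. *Curvature-based covariances*, built from a Hessian or Fisher information as in [4].
3. *Directional covariances* [11, 12], which stretch an isotropic proposal along $\nabla\log\pi(x)$.

A central role is played by the quantity
$$w(x)=\pi(x)\det\Sigma(x)^{-1/2}.$$
If $y=x+\Sigma(x)^{1/2}\zeta$ is proposed, with $\zeta\sim\mathcal N(0,I)$, then it is accepted with probability at most $e^{|\zeta|^2/2}w(y)/w(x)$. So for every $M>1$,
$$P\big(x,\{y:w(y)\le w(x)/M\}\big)\le\psi(M):=\mathbb E\big[1\wedge M^{-1}e^{|\zeta|^2/2}\big], \tag{4}$$
and $\psi(M)\to0$ as $M\to\infty$. Whatever $G$ is, $\log w$ is unlikely to fall far in one step. This gives an analogue of the necessary condition of Jarner & Tweedie [6].

**Proposition 1.** *If a PDRWM on $\mathbb R^d$ is geometrically ergodic, then there are $a>0$ and $C<\infty$ such that for all $u\ge1$,*
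$$\pi(\{x:|x|>u\})\le Cu^{-a}\qquad\text{and}\qquad\pi(\{x:w(x)>u\})\le Cu^{-a}.$$

The first bound says that no covariance can cope with tails heavier than polynomial. Kamatani [8] found the same limit for his algorithm. The second says that very thin proposals can be used only where there is little mass, or where the density is correspondingly small.

## 4 The critical case in one dimension

The following tail condition is Assumption 1.3 of [10], imposed along each ray separately. It makes no comparison between different directions.

**Assumption 1.** The density $\pi$ is positive and continuous on $\mathbb R^d$, and there are $p>d$ and $r_0\ge1$ such that $\pi(tx)\le t^{-p}\pi(x)$ whenever $t\ge1$ and $|x|\ge r_0$.

For differentiable $\pi$ this says that $x\cdot\nabla\log\pi(x)\le-p$ outside a ball. It holds for all Student $t$ densities and for all super-exponential densities in the sense of [5].

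On the line, [10] treats proposal variances that grow more slowly or more quickly than $x^2$. Quadratic growth is discussed there only heuristically, by comparison with the multiplicative random walk (for which see [3]). To our recollection, an early preprint of [10] stated a result for small $h$. In fact no restriction on $h$ is needed.

**Proposition 2.** *Let $d=1$ and let Assumption 1 hold. If $(1+x^2)G(x)$ is bounded away from $0$ and $\infty$, then the PDRWM is geometrically ergodic for every $h>0$.*

The mechanism is that a move from $x$ to a small multiple of $x$ is proposed and accepted with probability bounded below. We now look for the same move in higher dimensions.

## 5 Ridges in higher dimensions

To travel inwards along a ridge of unknown width, the proposal should be a long, thin needle aimed at the origin. Thinness has a price, however, because $\det G$ enters the acceptance probability. In the staircase example of [10], the ratio of determinants exactly cancels the ratio of densities. We adopt this cancellation as a design rule and set, for any constant $\kappa>0$,
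$$G(x)^{-1}=xx^T+b(x)^2I,\qquad b(x)=\big(\kappa\pi(x)\big)^{1/(d-1)}. \tag{5}$$
A proposal is then $y=x+\sqrt h\,(\xi x+b(x)\zeta)$, with $\xi\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,I)$ independent. Since $\kappa$ is arbitrary, $\pi$ need not be normalised.

The needle fits if a ridge of height $H$ has width at least of order $H^{1/(d-1)}$. This is what $d-1$ bounded derivatives provide.

**Assumption 2.** The density $\pi$ is $d-2$ times continuously differentiable, and its partial derivatives of order $d-2$ are globally Lipschitz.

In the plane this just says that $\pi$ is Lipschitz. The condition concerns $\pi$ rather than $\log\pi$, and so is mild in the tails.

**Proposition 3.** *Let $d\ge2$ and let Assumptions 1 and 2 hold. Then the PDRWM with covariance (5) is geometrically ergodic for all $h,\kappa>0$.*

For example, the result covers $\pi(x)\propto\exp(-|x|^2-U(x))$ for every non-negative homogeneous polynomial $U$. This includes the example of [14] given in the introduction. The sampler does not need to know how many ridges there are, or in which directions they lie.

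One might expect Assumption 2 to be an artefact of the choice (5). To show that it is not, we use the following statement. A *$\theta$-tube* is the $\theta$-neighbourhood of a unit line segment.

> **(K$_d$)** For all $\varepsilon,\lambda>0$ the following holds once $\theta$ is small enough. If $\mathbb T$ is a family of $\theta$-tubes in the unit ball of $\mathbb R^d$ with $\theta$-separated directions, and a measurable set $L$ satisfies $|L\cap T|\ge\lambda|T|$ for each $T\in\mathbb T$, then $|L|\ge\theta^\varepsilon\sum_{T\in\mathbb T}|T|$.

**Theorem 2** (Córdoba [2]; Wang & Zahl [21, Theorem 1.2]). *The statements* (K$_2$) *and* (K$_3$) *are true.*

In general (K$_d$) follows from the Kakeya maximal function conjecture. Kulkarni [9] reports that a recent manuscript from OpenAI proves the stronger local smoothing conjecture in all dimensions. We have not examined that manuscript, and keep (K$_d$) as a hypothesis for $d\ge4$.

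**Proposition 4.** *Let $d\ge2$.*

1. *There is a positive $C^\infty$ density on $\mathbb R^d$, with $x\cdot\nabla\log\pi(x)\le1-2|x|^2$ for all $x$, for which no choice of $h$ and measurable $G$ makes the PDRWM geometrically ergodic.*
2. *If* (K$_d$) *holds, and in particular if $d=2$ or $3$, this density can be chosen so that its partial derivatives of order $d-2$ are globally $\beta$-Hölder for every $\beta\in(0,1)$.*

Such a density satisfies Assumption 1 for every $p$. Under (K$_d$), therefore, 'Lipschitz' in Assumption 2 cannot be weakened to any Hölder condition, even if $G$ is tailored to the target.

We call the example the *brush* distribution. It is built in stages, each of which attaches to a central body a dense family of radial bristles, of width about $\delta$ and height $\delta^s$. Such bristles are smooth to order $s$. A proposal that fits inside one has $w\gtrsim\delta^{s-(d-1)}$, which is very large when $s<d-1$. By (4), a chain that leaves the bristles quickly must land on points of the body where $w$ is still very large. By Proposition 1, those points occupy very little volume. The only remaining hope is that needles centred all over the bristles could overlap heavily on this small set, and the Kakeya estimate rules that out.

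The difficulty arises because each point carries only one covariance. It disappears when each point has two.

**Proposition 5.** *Let $d\ge2$ and let Assumption 1 hold. Then there are PDRWM kernels $P_1$ and $P_2$ such that $(P_1+P_2)/2$ is geometrically ergodic.*

## 6 Discussion

For radially decaying targets satisfying Assumption 2, a position-dependent covariance removes both classical obstacles to geometric ergodicity, and it does so without Hessian information. There are limits to any further improvement. A polynomial moment is always necessary, and some condition beyond Assumption 1 is needed in every dimension $d\ge2$. Whenever (K$_d$) holds, the critical order of smoothness is exactly $d-1$.

It was suggested in [10] that the one-dimensional growth conditions might transfer to the determinant of $G$. Proposition 3 shows that they do not. On the line, heavy tails require an unbounded proposal variance. Under (5), however, $\det G(x)^{-1}$ is of order $|x|^2\pi(x)^2$ and tends to zero, even for Student $t$ targets. What does constrain the determinant is Proposition 1.

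Our results are qualitative. We have not tracked the dependence of $\rho$ on dimension, and we do not suggest that (5) is efficient in the centre of a distribution. It could instead be mixed with a reversible kernel tuned to the centre, since such a mixture inherits a spectral gap. Assumption 1 also requires ridges to point towards the origin, so curved ridges are not covered.

## Appendix A: Proofs

Facts (F1)–(F5) are proved in Appendix B.

**Proof of Lemma 1.** For real $f\in L^2(\pi)$ let
$$\mathcal E_\pm(f)=\iint(f(x)\pm f(y))^2\,\pi(dx)P(x,dy)=2\langle f,(I\pm P)f\rangle.$$
Apply Minkowski's inequality to $|f(x)|\le|f(x)\pm f(y)|+|f(y)|$ under the measure $\mathbb I_{B^c}(x)\pi(x)k(x,y)\,dx\,dy$. By (3),
$$\|f\mathbb I_{B^c}\|\le\sqrt{C\mathcal E_\pm(f)}+\tfrac12\|f\|.$$
On $B\times B$ we have $j(x,y)\ge c\pi(x)\pi(y)$ for some $c>0$, so
$$\mathcal E_\pm(f)\ge2c\Big[\pi(B)\|f\mathbb I_B\|^2\pm\Big(\int_Bf\,d\pi\Big)^2\Big].$$
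Together these give $\|f\|^2\le C'\mathcal E_+(f)$ for all $f$, and $\|f\|^2\le C'\mathcal E_-(f)$ when $\int_Bf\,d\pi=0$. The second bound extends to every $f$ of mean zero, because subtracting a constant from such an $f$ leaves $\mathcal E_-$ unchanged and cannot decrease the norm. Since $P$ is self-adjoint, $\rho\le1-1/(2C')$. ∎

**Proof of Proposition 1.** Let $V(x)$ be either $w(x)$ or $|x|$. In both cases $P(x,\{V\le V(x)/M\})\to0$ as $M\to\infty$, uniformly over $x$ with $V(x)>0$. For $w$ this is (4). For $|x|$, (F1) gives the bound $2C_d/(M-1)$. Put $\gamma=(1-\rho)/2>0$, and fix $M>1$ so that this probability is at most $\gamma/2$.

Let $A_u=\{V>u\}$, with $u$ so large that $\pi(A_u)\le1/2$. The definition of $\rho$, applied to the centred indicator of $A_u$, gives the first inequality in
$$\gamma\pi(A_u)\le\int_{A_u}P(x,A_u^c)\,\pi(dx)\le\frac\gamma2\pi(A_u)+\pi(A_{u/M}\setminus A_u).$$
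For the second, the flow into $A_{u/M}\setminus A_u$ is at most the mass of that set, by invariance. Hence $\pi(A_u)\le(1+\gamma/2)^{-1}\pi(A_{u/M})$ for all large $u$, and iterating gives the result. ∎

**Proof of Proposition 2.** Choose $\tau\le1/2$ with $(2\tau)^{p-1}\le1/4$, and let $B=B_{r_0/\tau}$. Then $j$ is bounded below on $B\times B$. For $x\notin B$ let $k(x,\cdot)$ be the density of $tx$, where $t$ is uniform on $[\tau,2\tau]$.

If $k(x,y)>0$, then $k(x,y)=1/(\tau|x|)$, $|y|\ge r_0$ and $\pi(y)\ge\pi(x)$. The proposal standard deviations at $x$ and $y$ are both comparable to $|x|$, so $q(y|x)$ and $q(x|y)$ are at least $c/|x|$. This gives the first part of (3). For the second, if $|y|\ge r_0$ then
$$\int_{B^c}\pi(x)k(x,y)\,dx\le\frac1\tau\int_\tau^{2\tau}\pi(y/t)\frac{dt}t\le(2\tau)^{p-1}\pi(y),$$
and otherwise the left side vanishes. ∎

The next proof, and that of Proposition 5, use the inequality
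$$z^T(xx^T+b^2I)^{-1}z\le\xi^2+|v|^2/b^2\qquad\text{whenever }z=\xi x+v. \tag{6}$$
To see it, let $J$ be the $d\times(d+1)$ matrix $[\,x\ \ bI\,]$. Then $z=J(\xi,v/b)$, and $J^T(JJ^T)^{-1}J$ is an orthogonal projection.

**Proof of Proposition 3.** *Step 1: the needle fits.* There is $c_0\in(0,1)$, depending only on $d$, such that every polynomial $T$ of degree at most $d-2$ satisfies $|T(v)|\ge2c_0|T(0)|$ on at least half of any ball centred at $0$. This is a weak form of the Remez inequality [1]. If it were false, there would be polynomials $T_n$ of supremum norm $1$ on the unit ball with $|T_n|\le1/n$ on half of it. A subsequence would converge to a non-zero polynomial vanishing on a set of positive measure, which is impossible.

By Assumption 2, $|\pi(z+v)-T_z(v)|\le C_0|v|^{d-1}$ for all $z$ and $v$, where $T_z$ is the Taylor polynomial of degree $d-2$ at $z$. Fix $\varepsilon\in(0,1]$ with $C_0\kappa\varepsilon^{d-1}\le c_0$. If $\pi(z)\ge\pi(x)$ and $|v|\le\varepsilon b(x)$, the Taylor error is at most $c_0\pi(z)$. As $\pi$ is non-negative, $\pi(z+v)\ge|T_z(v)|-c_0\pi(z)$. Hence
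$$\pi(z+v)\ge c_0\pi(z)\quad\text{on at least half of the ball }\{|v|\le\varepsilon b(x)\}. \tag{7}$$

*Step 2: the inward move.* Let $\tau\le1/2$ be a constant, to be fixed in Step 3. Assumption 1 implies that $b$ is bounded. Let $B$ be the centred ball of radius $\max(r_0/\tau,\sup b)$. For $x\notin B$ and $t\in[\tau,2\tau]$ we have $\pi(tx)\ge t^{-p}\pi(x)\ge\pi(x)$. Define
$$V_{x,t}=\{v:|v|\le\varepsilon b(x),\ \pi(tx+v)\ge c_0\pi(tx)\},\qquad k(x,y)=\frac1\tau\int_\tau^{2\tau}\frac{\mathbb I(y-tx\in V_{x,t})}{|V_{x,t}|}\,dt.$$
By (7) and the identity $\kappa\pi=b^{d-1}$,
$$\pi(x)/|V_{x,t}|\le C_1/b(x), \tag{8}$$
where $C_1$ does not depend on $\tau$.

*Step 3: no destination is overloaded.* Fix $y$ and $t$. If $y-tx\in V_{x,t}$ then $\pi(x)\le t^p\pi(y)/c_0$, and so
$$|y-tx|\le b(x)\le b_*:=\big(\kappa t^p\pi(y)/c_0\big)^{1/(d-1)}.$$
By (8), and since $d\ge2$,
$$\int_{B^c}\pi(x)\frac{\mathbb I(y-tx\in V_{x,t})}{|V_{x,t}|}\,dx\le C_1\int_{|y-tx|\le b_*}\frac{dx}{|y-tx|}=C_2t^{-d}b_*^{d-1}=C_3t^{p-d}\pi(y),$$
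where $C_3$ does not depend on $\tau$. As $p>d$, we may fix $\tau$ so that $C_3(2\tau)^{p-d}\le1/4$. This gives the second part of (3).

*Step 4: the chain makes the move.* The set of $t$ with $|y-tx|\le b(x)$ has length at most $2b(x)/|x|$. So (8) gives
$$\pi(x)k(x,y)\le\frac{2C_1}{\tau|x|}.$$
Since $\det G(x)^{-1}=(|x|^2+b(x)^2)\kappa^2\pi(x)^2$, there is a constant $c_1>0$ such that for all $x$ and $y$,
$$\pi(x)q(y|x)=\frac{c_1}{\sqrt{|x|^2+b(x)^2}}\exp\Big(-\frac{(y-x)^TG(x)(y-x)}{2h}\Big). \tag{9}$$
Suppose that $k(x,y)>0$, so that $y=tx+v$ for some $t\in[\tau,2\tau]$ and $v\in V_{x,t}$. Then $b(y)\ge c_0b(x)$ and $|y|\le2|x|$, and both $b(x)$ and $b(y)$ are at most $|x|$. Write $y-x=(t-1)x+v$ and $x-y=(t^{-1}-1)y-v/t$. By (6),
$$(y-x)^TG(x)(y-x)\le2,\qquad(x-y)^TG(y)(x-y)\le\tau^{-2}(1+c_0^{-2}).$$
Using (9) in both directions gives $j(x,y)\ge c/|x|$, which proves the first part of (3). Finally, $j$ is positive and continuous, so it is bounded below on $B\times B$ and Lemma 1 applies. ∎

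**Construction of the brush.** Fix smooth functions $\chi$, $\omega$ and $\varphi_n$ ($n\ge1$) with values in $[0,1]$, as follows.

- $\chi$ is non-increasing, equals $1$ on $[0,1/2]$, is positive on $[0,1)$ and vanishes on $[1,\infty)$.
- $\omega$ vanishes on $(-\infty,1/2]$ and equals $1$ on $[3/4,\infty)$.
- With $\eta_n=1/(32n)$, the function $\varphi_n$ has period $1$, equals $1$ within distance $\eta_n/2$ of $\mathbb Z$, and vanishes at distance $\eta_n$ or more from $\mathbb Z$.

Let $R_0=1$. By (F1), we can choose $R_n\ge8R_{n-1}$ so large that
$$\mathcal N(x,\Sigma)(B_{R_{n-1}})\le\frac1{8n}\qquad\text{for all }\Sigma\text{ and all }|x|\ge R_n/4. \tag{10}$$
Put $f_0(x)=e^{-|x|^2}\chi(|x|)$. Given an exponent $s\in(0,d-1)$ and a height $H\in(0,1)$, let $\delta=H^{1/s}$ and define the $n$th stage by
$$F(x)=\omega\Big(\frac{x_d}{|x|}\Big)\prod_{i<d}\varphi_n\Big(\frac{x_i}{\delta x_d}\Big),\qquad f_n(x)=e^{-|x|^2}\Big[\chi\Big(\frac{|x|}{R_n}\Big)-\chi\Big(\frac{2|x|}{R_{n-1}}\Big)\Big]\big(HF(x)+H^2\big).$$
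Here $F=0$ where $x_d\le|x|/2$. The function $F$ is constant on rays. The function $f_n$ is smooth, non-negative and supported in $\{R_{n-1}/4\le|x|\le R_n\}$.

In the next lemma, and in the proof of Proposition 4, $\pi$ is left unnormalised. This does not affect $P$, and changes $w$ only by a constant factor.

**Lemma 2.** *Fix $n\ge1$ and $s\in(0,d-1)$, and suppose that either $s\le1/(2n+1)$ or* (K$_d$) *holds. Write $R=R_{n-1}$ and $D=\{|x|\ge R\}$. Let $g$ be continuous, zero on $D$ and positive off $D$. Then the following holds for all sufficiently small $H$. If $\pi$ is positive and continuous and*
$$0\le\pi(x)-g(x)-f_n(x)\le H^2e^{-|x|^2}\quad\text{for all }x, \tag{11}$$
*then no PDRWM with target $\pi$ satisfies both*

*(i) $\pi(\{w>u\})\le nu^{-1/n}$ for all $u\ge1$, and*

*(ii) the operator $\mathbb I_DP\mathbb I_D$ has norm at most $1-1/n$ on $L^2(\pi)$.*

*Proof.* Suppose that (i) and (ii) hold. Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $d,n,s$ and $g$, but not on $H$, $\pi$ or $\Sigma$. Write $R'=R_n$, let $S=\{y\in B_{R'}:F(y)>0\}$ be the set of bristles, and define $\sigma>0$ by $3\sigma=(d-1)/s-1$. By (11),
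$$\pi(x)\le3H\text{ on }D,\qquad\pi(D)\le CH,\qquad\pi(D\setminus S)\le CH^2. \tag{12}$$

*Step 1: $w$ is large on the bristles.* Let $A_0=\{R'/4\le|x|\le R'/2,\ F(x)=1\}$. In the coordinates $(x_1/x_d,\dots,x_{d-1}/x_d,x_d)$, the region $\{R'/4\le|x|\le R'/2,\ x_d\ge3|x|/4\}$ contains a fixed box. The proportion of this box on which $F=1$ is bounded below as $\delta\to0$. Hence $|A_0|\ge c$ and $\pi(A_0)\ge cH$.

Let $A_1=\{x\in A_0:Q(x,S)\le1/(8n)\}$. A move out of $A_1$ lands in $B_R$, in $S$ or in $D\setminus S$. By (ii), (10) and invariance,
$$\frac{\pi(A_1)}n\le\int_{A_1}P(x,A_1^c)\,\pi(dx)\le\frac{\pi(A_1)}{4n}+\pi(D\setminus S).$$
So $\pi(A_1)\le CH^2$, and $A=A_0\setminus A_1$ satisfies $\pi(A)\ge cH$.

Take $x\in A$ and $Y\sim Q(x,\cdot)$, so that $\mathbb P(Y\in S)>4\eta_n$. By (F2), $\operatorname{Var}(Y_d)\le C$. On the event $\{Y\in S\}$ we have $0<Y_d\le R'$, and each $Y_i$ with $i<d$ is within $\eta_n\delta Y_d$ of the lattice $\delta Y_d\mathbb Z$. Applying (F3) conditionally on $Y_d$ shows that $\operatorname{Var}(Y_i|Y_d)\le(\delta R')^2$. Hadamard's inequality for the conditional covariance matrix now gives
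$$\det\Sigma(x)\le\operatorname{Var}(Y_d)\prod_{i<d}\operatorname{Var}(Y_i|Y_d)\le C\delta^{2(d-1)}.$$
For small $H$, therefore,
$$w\ge cH\delta^{-(d-1)}=cH^{-3\sigma}>H^{-2\sigma}\quad\text{on }A. \tag{13}$$

If $s\le1/(2n+1)$, then $2\sigma/n\ge4/3$. In that case (i) gives $cH\le\pi(A)\le nH^{4/3}$, which is false for small $H$. From now on we assume (K$_d$).

*Step 2: the chain enters the body while $w$ is large.* Start the chain from $\pi(\cdot)$ conditioned on $A$. By (ii) and (12),
$$\mathbb P(X_0,\dots,X_N\in D)=\frac{\langle\mathbb I_A,(\mathbb I_DP\mathbb I_D)^N\mathbb I_D\rangle}{\pi(A)}\le\Big(1-\frac1n\Big)^N\sqrt{\frac{\pi(D)}{\pi(A)}}\le\frac12$$
for some $N$ that does not depend on $H$, $\pi$ or $\Sigma$. Fix $M>1$ with $N\psi(M)\le1/4$. By (4) and (13), for small $H$, with probability at least $3/4$ we have
$$w(X_i)\ge M^{-N}H^{-2\sigma}>H^{-\sigma}\quad\text{for all }i\le N.$$
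So with probability at least $1/4$, one of the first $N$ steps goes from $D$ into
$$L=\{y:|y|<R,\ w(y)>H^{-\sigma}\}.$$
The law of each $X_i$ is at most $\pi(\cdot)/\pi(A)$, and $P(x,L)\le Q(x,L)$ for $x\in D$. Hence
$$\int_DQ(x,L)\,\pi(dx)\ge\frac{\pi(A)}{4N}\ge cH. \tag{14}$$

*Step 3: discarding exceptional points.* For $\lambda\in(0,1)$ let
$$E=\big\{x:\ R+\lambda<|x|\le R',\ \ \pi(x)\ge H^2,\ \ w(x)\le H^{-2n},\ \ Q(x,L)\ge2\lambda\big\}.$$
By (12) and (i), the sets $\{|x|>R'\}$, $\{x\in B_{R'}:\pi(x)<H^2\}$ and $\{w>H^{-2n}\}$ have total mass at most $CH^2$. The shell $\{R\le|x|\le R+\lambda\}$ has mass at most $C\lambda H$. The points with $Q(x,L)<2\lambda$ contribute at most $C\lambda H$ to (14). We can therefore fix a small constant $\lambda$ such that $\pi(E)\ge cH$ for all small $H$. Since $\pi\le3H$ on $D$,
$$|E|\ge c. \tag{15}$$

A line meets the shell $\{R_-<|y|<R\}$ in length at most $2\sqrt{R^2-R_-^2}$. By (F1), we can fix a constant $R_-<R$ so that this shell has $Q(x,\cdot)$-probability at most $\lambda$ for every $x\in E$. Then $L'=L\cap B_{R_-}$ satisfies $Q(x,L')\ge\lambda$ on $E$. Also $\pi\ge g\ge c$ on $B_{R_-}$, so (i) gives
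$$|L'|\le CH^{\sigma/n}. \tag{16}$$

*Step 4: from proposals to tubes.* Let $x\in E$ and $Y\sim Q(x,\cdot)$. By (F2), the eigenvalues of $\Sigma(x)$ are at most $C$. Also $\det\Sigma(x)^{1/2}=\pi(x)/w(x)\ge H^{2n+2}$. So for small $H$,
$$\Sigma(x)\succeq\theta^2I,\qquad\text{where }\theta=H^{2n+3}.$$
Let $m(y)=|L'\cap(y+B_\theta)|/|B_\theta|$. Averaging (F4) over $v\in B_\theta$ gives $\mathbb E\,m(Y)\ge\lambda^2/e$. Once $\theta<\lambda/2$, the function $m$ vanishes within distance $\lambda/2$ of $x$. Then (F1) provides a line $\ell$ through $x$ with $\int_\ell m\ge c$. Writing $\ell^\theta$ for the $\theta$-neighbourhood of $\ell$, Fubini's theorem gives $\int_\ell m\le2\theta|L'\cap\ell^\theta|/|B_\theta|$.

Every point of $E$ thus lies on a line with $|L'\cap\ell^\theta|\ge c\theta^{d-1}$. Apply (F5) in $B_{R'}$ with $\varepsilon=\sigma/(2n(2n+3))$. By (15) and (16),
$$c\le|E|\le\theta^{-\varepsilon}|L'|\le CH^{\sigma/(2n)},$$
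which is false for small $H$. ∎

**Proof of Proposition 4.** For part 1 take $s_n=1/(2n+1)$, and for part 2 take $s_n=d-1-1/(2n)$. Put $H_0=1$. Having fixed $g_n=f_0+\dots+f_{n-1}$, which is positive exactly on $\{|x|<R_{n-1}\}$, define $f_n$ with exponent $s_n$ and a height $H_n\le H_{n-1}^2/4$. We take $H_n$ small enough for the following three properties to hold.

(a) The conclusion of Lemma 2 holds with $g=g_n$.

(b) $x\cdot\nabla f_n\le-2|x|^2f_n+2^{-n}g_n$. To see that this is possible, note that $F$ is constant on rays and $\chi$ is non-increasing. The only positive contribution to $x\cdot\nabla f_n$ therefore comes from the inner cut-off. It is at most $CH_n$ and is supported in $B_{R_{n-1}/2}$, where $g_n$ is bounded below.

(c) For part 2 only, the derivatives of $f_n$ of order $d-2$ have $\beta$-Hölder constant at most $2^{-n}$ for all $0<\beta\le1-1/n$. Indeed, these derivatives are bounded by $C_nH_n\delta^{-(d-2)}$ and have Lipschitz constant at most $C_nH_n\delta^{-(d-1)}$. Their $\beta$-Hölder constant is thus at most $2C_nH_n\delta^{-(d-2+\beta)}\le2C_n\delta^{1/(2n)}$, which tends to zero with $H_n$.

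Let $\pi=\sum_{n\ge0}f_n$. The sum is locally finite, so $\pi$ is $C^\infty$, and it is positive and integrable. Since $x\cdot\nabla f_0\le-2|x|^2f_0$, summing (b) gives $x\cdot\nabla\log\pi\le1-2|x|^2$. In part 2, (c) gives the stated Hölder property, because for fixed $\beta$ the finitely many remaining terms are smooth and compactly supported. Finally,
$$\sum_{i>n}f_i(x)\le4H_{n+1}e^{-|x|^2}\le H_n^2e^{-|x|^2},$$
so (11) holds for every $n$.

Suppose that some PDRWM with this target were geometrically ergodic. By Proposition 1, condition (i) of Lemma 2 holds for all large $n$. If $f$ is supported in $D=\{|x|\ge R_{n-1}\}$, then splitting off its mean and using the Cauchy–Schwarz inequality gives
$$|\langle f,Pf\rangle|\le\big(\rho+\pi(D)/\pi(\mathbb R^d)\big)\|f\|^2.$$
Since $\rho<1$, condition (ii) also holds for all large $n$. This contradicts (a). ∎

**Proof of Proposition 5.** Choose $\tau\le1/4$ with $(2\tau)^{p-d}\le1/16$. Let $\Lambda=2/\tau$, $B=B_{r_0\Lambda}$ and $A_n=\{r_0\Lambda^n<|x|\le r_0\Lambda^{n+1}\}$ for $n\ge0$. By continuity, for each $n\ge1$ there is $b_n\in(0,1/2]$ such that $\pi(z+v)\ge\pi(z)/2$ whenever $|z|\le r_0\Lambda^{n+1}$ and $|v|\le b_n$.

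Let $P_i$ have proposal covariance $xx^T+b_n^2I$ on $A_{n-1}\cup A_n$ for each $n\ge1$ with $n\equiv i\pmod2$, and covariance $I$ elsewhere. The function $j$ of the mixture is bounded below on $B\times B$.

For $x\in A_n$ with $n\ge1$, let $k(x,\cdot)$ be the density of $y=tx+v$, where $t$ and $v$ are independent and uniform on $[\tau,2\tau]$ and $B_{b_n}$. Then $y\in A_{n-1}\cup A_n$, $|y|\le|x|$ and $\pi(x)\le2t^p\pi(y)$. Also $k(x,y)\le C/(|x|b_n^{d-1})$. For the kernel with $i\equiv n$, (6) shows as before that both proposal densities between $x$ and $y$ are at least $c/(|x|b_n^{d-1})$. Neither constant depends on $n$, so the first part of (3) holds.

For fixed $y$ and $t$, the set $\{x:|y-tx|\le b_n\}$ has volume $t^{-d}|B_{b_n}|$. Hence
$$\int_{A_n}\pi(x)k(x,y)\,dx\le2(2\tau)^{p-d}\pi(y)\le\pi(y)/8.$$
At most two values of $n$ contribute for each $y$, which gives the second part of (3). ∎

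## Appendix B: Facts about Gaussian distributions and tubes

In (F1), (F2) and (F4), $Y\sim\mathcal N(x,\Sigma)$ on $\mathbb R^d$.

**(F1)** *If $f\ge0$ vanishes within distance $a$ of $x$, then $\mathbb Ef(Y)\le(C_d/a)\sup_\ell\int_\ell f$, where the supremum is over lines through $x$ and $C_d$ depends only on $d$.*

Given the direction of $Y-x$, its length is a constant multiple of a chi variable with $d$ degrees of freedom. Any such multiple has density at most $C_d/t$ at $t$.

**(F2)** *If $\mathbb P(Y\in B_R)\ge\lambda$, then every eigenvalue of $\Sigma$ is at most $R^2/\lambda^2$.*

Project onto an eigenvector. A normal variable with standard deviation $a$ has density at most $1/(2a)$.

**(F3)** *If $Z$ is a real normal variable with standard deviation at least $a$, then $\mathbb P(\operatorname{dist}(Z,a\mathbb Z)\le\eta a)\le4\eta$.*

Its density $f$ is unimodal, so $\sum_{i\in\mathbb Z}f(z+ia)\le1/a+\sup f\le2/a$. Now integrate over $|z|\le\eta a$.

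**(F4)** *If $\Sigma\succeq\theta^2I$ and $|v|\le\theta$, then $\mathbb P(Y+v\in L)\ge\mathbb P(Y\in L)^2/e$.*

Under the law of $Y+v$, the likelihood ratio of $Y$ to $Y+v$ has second moment $\exp(v^T\Sigma^{-1}v)\le e$. Apply the Cauchy–Schwarz inequality.

**(F5)** *Assume* (K$_d$)*, and fix $R,\lambda,\varepsilon>0$. The following holds for all sufficiently small $\theta$ and all measurable $L\subset B_R$. The set $N$ of points of $B_R$ that lie on some line $\ell$ with $|L\cap\ell^\theta|\ge\lambda\theta^{d-1}$ satisfies $|N|\le\theta^{-\varepsilon}|L|$.*

This is the standard passage from Kakeya to Nikodym estimates by a projective map (see Tao [20]), which we include for completeness. Constants depend only on $d$, $R$, $\lambda$ and $\varepsilon$.

The volume $|L\cap\ell^\theta|$ is continuous in $\ell$. So $N$ is a union of $d$ closed sets, according to which coordinate of the direction of $\ell$ is largest in modulus. It suffices to treat the set $N'$ for which this is the last coordinate.

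Fix $u\in[-R,R]$, and let $a_1,\dots,a_m$ be a maximal $\theta$-separated subset of the slice $N'_u=\{a\in\mathbb R^{d-1}:(a,u)\in N'\}$. Then $|N'_u|\le Cm\theta^{d-1}$. The associated lines have the form
$$\ell_i=\{(a_i+tv_i,\,u+t):t\in\mathbb R\},\qquad\|v_i\|_\infty\le1.$$
Remove from $L$ a slab $\{|y_d-u|\le c\}$, with $c$ so small that the remainder $L_1$ has $|L_1\cap\ell_i^\theta|\ge\lambda\theta^{d-1}/2$ for all $i$.

The map $\Phi(y',y_d)=(y',1)/(y_d-u)$ is injective and bounded on $L_1$, and its Jacobian $|y_d-u|^{-d-1}$ is bounded above and below there. It sends $L_1\cap\ell_i^\theta$ into the $C\theta$-neighbourhood of the line $\{(v_i+ta_i,t):t\in\mathbb R\}$. The directions $(a_i,1)$ of these lines are $c\theta$-separated.

Rescale by a constant so that $\Phi(L_1)\subset B_{1/10}$. We obtain $m$ tubes in the unit ball, of radius $\theta'$ equal to a constant multiple of $\theta$, each of which has a fixed proportion of its volume in the rescaled set. A greedy selection retains at least $cm$ of them with $\theta'$-separated directions. By (K$_d$) with exponent $\varepsilon/2$,
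$$|L|\ge c\theta^{\varepsilon/2}m\theta^{d-1}\ge c\theta^{\varepsilon/2}|N'_u|.$$
Integrating over $u$ gives $|N'|\le C\theta^{-\varepsilon/2}|L|$, which proves the claim for small $\theta$.
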